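# The cost of the wrong signature in Clifford networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Clifford algebras $R_{p,q}$ with $p+q=n$ share a vector space of dimension $D=2^n$, a norm, and the activation function $x/(1+|x|)$. Networks over them differ only in the signs of a multiplication table. This paper asks how many neurons of one signature are needed to imitate a network of another. All networks have one hidden layer and a linear output, and errors are measured on the unit ball. The imitating neurons may have arbitrary weights and arbitrary activation functions.

Suppose that the squares of $r\ge1$ generators change sign. A single neuron with at least $r+1$ inputs, generic weights and no threshold is then approximated by $m$ neurons of the other signature with best $L^2$ error of exact order $m^{-(D+4)/2d}$, where $d=2^n-2^{n-r}$. One change of sign can also be exponentially expensive. There is a two-input network with $D^{O(1)}$ neurons and large output weights, bounded by 1, which stays at uniform distance at least $1/2$ from all networks of $2^D$ neurons of the other signature. For non-isomorphic algebras, a network with $D$ inputs does the same under every orthogonal recoding of the input numbers.

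## 1 Introduction

The paper [CN] derives back-propagation for every Clifford algebra $R_{p,q}$. To do so it replaces the usual Clifford norm by the Euclidean norm of the coefficients, and takes the activation function of [GK92],
$$f(x)=\frac{x}{1+|x|}.$$
As a result the signature survives in only one place, a table of signs. Networks with the same $p+q$ accept the same data and have the same number of parameters per neuron. It is natural to ask what is lost by choosing the wrong signs.

Density theorems cannot answer this. Density is stated in [CN] for $R_{0,n}$, and holds for all signatures with componentwise activations [BS01, VVV24]. Algebras of equal dimension have been compared experimentally, for instance in [VV21], but I know of no earlier lower bound that separates two signatures. This paper finds the exact rate at which one signature imitates a generic neuron of another (Theorems 1 and 7) and proves an exponential separation (Theorem 8).

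The closest results concern ridge functions. Sharp rates are known for sums of functions of one linear form [Mai99, KLM08], and for functions of several unrestricted linear forms, including complex neurons [GSSV24]. The latter bounds say nothing here, because the target is itself a single function of $D$ linear forms. Counting parameters does not help either, since each imitating neuron has as much freedom as the target.

Exponential lower bounds with unrestricted weights go back to Eldan and Shamir [ES16], on an unbounded domain. On bounded domains they have recently been proved for ReLU networks [Saf26] and for sums of arbitrary functions of one linear form [ZR26], with deeper networks as targets. Theorem 8 holds against a larger class, in which each neuron is an arbitrary function of $D$ linear forms in $2D$ variables, and its target has only one hidden layer. The comparison of frequency spaces used below comes from [ES16]. The new tool is a filter of short range which removes the imitating neurons exactly.

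## 2 Clifford algebras and networks

Let $n\ge1$ and $D=2^n$. Let $V$ have the orthonormal basis $e_I$, $I\subseteq\{1,\dots,n\}$, with $e_\emptyset=1$. The coefficients of $x$ are written $[x]_I$, and the real part is $[x]_0$.

Two products on $V$ are fixed. That of $\mathcal A=R_{p,n-p}$ is written $x\circ y$, and that of $\mathcal B=R_{p',n-p'}$ is written $xy$. Let $\Sigma$ be the set of the $r=|p-p'|$ generators whose squares differ. Then
$$e_I\circ e_J=(-1)^{\#(I\cap J\cap\Sigma)}e_Ie_J. \tag{1}$$

In either algebra the $\ell^1$ norm $\|\cdot\|_1$ of the coefficients is submultiplicative. The transpose of left multiplication by $w$ is left multiplication by $w^\dagger$, where $\dagger$ is linear and $e_I^\dagger=e_I^{-1}$ in the algebra concerned.

The following classification will be used [Por81].

- For even $n$, with $k^2=D$, each algebra is $M_k(\mathbb R)$ or $M_{k/2}(\mathbb H)$.
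- For odd $n$, with $2k^2=D$, each is $M_k(\mathbb C)$, $M_k(\mathbb R)^2$ or $M_{k/2}(\mathbb H)^2$.

There are $N$ inputs, $M=ND$, and $\mathbb B$ is the unit ball of $V^N=\mathbb R^M$. An *$\mathcal A$-network* is a function
$$\Psi(x)=\sum_j\alpha_j\circ f\Big(\sum_iw_{ji}\circ x_i+\theta_j\Big),$$
as in [CN]. The imitating networks are given much more freedom.

**Definition 1** A *generalised network* with $m$ neurons is a function
$$\Phi(x)=\sum_{j=1}^m g_j\Big(\sum_iv_{ji}x_i\Big),$$
with products in $\mathcal B$ and arbitrary locally bounded Borel functions $g_j$, valued in $V$ or $\mathbb C$. The *frequency space* of neuron $j$ is $\{(v_{j1}^\dagger\eta,\dots,v_{jN}^\dagger\eta):\eta\in V\}$. The distance in $L^q(\mathbb B)$ from $h$ to these networks is $E_m(h)_q$.

Thresholds and output weights are absorbed in the $g_j$.

## 3 The exponent of a neuron

For $\omega\in V^N$ with $\omega_1$ invertible in $\mathcal B$, put
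$$\Pi(\omega)=(\omega_i\omega_1^{-1})_{i=1}^N.$$
This rational map is constant on each frequency space, wherever it is defined. Indeed, if $v_1^\dagger\eta$ is invertible then so are both factors, and $\eta$ cancels.

**Definition 2** A linear map $L=(L_1,\dots,L_N):V^N\to V$ is *admissible* if it is onto and $L_1^T\xi$ is invertible in $\mathcal B$ for some $\xi$. Its *exponent* $d(L)$ is the greatest rank of the derivative of $\xi\mapsto\Pi(L^T\xi)$.

The maps of interest are
$$Lx=\sum_iw_i\circ(Tx_i), \tag{2}$$
where $w_1$ is invertible in $\mathcal A$ and $T$ is an invertible linear recoding of the input numbers. They are admissible.

The greatest rank is attained on a dense open set, so $\xi$ may be taken invertible in $\mathcal A$. Put $z_i=w_i^\dagger\circ\xi$ and $\omega_i=T^Tz_i$, so that $L^T\xi=\omega$. The derivative of $\Pi L^T$ in the direction $\xi\circ a$ is
$$\Big(\big(T^T(z_i\circ a)-(T^Tz_i)u\big)\,\omega_1^{-1}\Big)_i,\qquad u=\omega_1^{-1}T^T(z_1\circ a). \tag{3}$$
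It vanishes for all $a$ in
$$\mathcal K(T)=\{a:\text{ for some }u,\ \ T^T(z\circ a)=(T^Tz)u\text{ for all }z\}.$$
If the $z_i$ span $V$, it vanishes for no other $a$. Thus
$$d(L)\le D-\dim\mathcal K(T),\quad\text{with equality if the }w_i\text{ span }V. \tag{4}$$

### 3.1 Change of signature

**Theorem 1** *Let $T$ be the identity in (2). Then $d(L)\le2^n-2^{n-r}$. If $N\ge r+1$, equality holds for almost all weights.*

**Proof:** Taking $z=1$ in the definition of $\mathcal K(T)$ gives $u=a$. By (1), $\mathcal K(T)$ is then spanned by the $2^{n-r}$ elements $e_J$ with $J\cap\Sigma=\emptyset$. This gives the inequality.

For $G\subseteq\Sigma$, take the weights $1$ and $e_s^\dagger$, $s\in G$, with any remaining weights zero. At $\xi=1$ the squared length of (3) is
$$\sum_{s\in G}|e_s\circ a-e_sa|^2=4\sum_J\#(J\cap G)\,[a]_J^2. \tag{5}$$
For $G=\Sigma$ the rank is $2^n-2^{n-r}$. A minor witnessing this rank is a nonzero rational function of the weights, so it is nonzero almost everywhere. ∎

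The exponent is therefore the number of columns in which the two multiplication tables differ.

### 3.2 Recoding the inputs

If the algebras are isomorphic, taking $T^T$ to be an isomorphism gives $d(L)=0$. In all other cases recoding gains at most a factor of two.

**Theorem 2** *Suppose that $\mathcal A$ and $\mathcal B$ are not isomorphic and that the weights in (2) span $V$. Then $d(L)\ge D/2$ for every invertible $T$.*

**Proof:** Regard $\mathcal K=\mathcal K(T)$ as an algebra of right multiplications on $V$. Its commutant contains the left multiplications of $\mathcal A$, and those of $\mathcal B$ conjugated by $T^T$. The structure theorems used next are in [Pie82].

By the Krull–Schmidt theorem, $V\cong\bigoplus U_i^{n_i}$ with pairwise non-isomorphic indecomposable $\mathcal K$-modules $U_i$. The commutant modulo its radical is the product of the algebras $\mathcal C_i=M_{n_i}(\mathbb F_i)$, where $\mathbb F_i=\operatorname{End}_{\mathcal K}(U_i)/\mathrm{rad}$ is a division algebra. Each $\mathcal C_i$ receives unital homomorphisms from both $\mathcal A$ and $\mathcal B$.

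By Wedderburn's principal theorem, $\mathbb F_i$ lifts to a subalgebra of $\operatorname{End}_{\mathcal K}(U_i)$. So $\mathcal K$ embeds in $\prod\operatorname{End}_{\mathbb F_i}(U_i)$. With $v_i=n_i\dim U_i$ and $c_i=\dim\mathcal C_i$, this gives
$$\dim\mathcal K\le\sum v_i^2/c_i,\qquad\sum v_i=D.$$
By (4) it is enough to prove $c_i\ge2v_i$. Recall that the dimension of a central simple unital subalgebra divides that of the whole algebra.

For even $n$, $c_i$ is therefore a multiple of $D$. It is not $D$, for then $\mathcal A\cong\mathcal C_i\cong\mathcal B$. Hence $c_i\ge2D\ge2v_i$.

For odd $n$, at least one of the algebras has two central simple factors of dimension $D/2$. The argument is symmetric, so let it be $\mathcal A=\mathcal A_1\times\mathcal A_2$. If both factors survive in $\mathcal C_i$, they lie in complementary diagonal blocks, each of dimension at least $D/2$. Then $\sqrt{c_i}\ge2\sqrt{D/2}$, so again $c_i\ge2D$.

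Otherwise the unit $e$ of one factor, say $\mathcal A_2$, maps to zero. Then $eV$ has no summand $U_i$, and so $v_i\le D/2$. Also $c_i$ is a multiple of $D/2$. It is not $D/2$, since the simple factors of $\mathcal B$ have dimension at least $D/2$ and are not isomorphic to $\mathcal A_1$. Thus $c_i\ge D\ge2v_i$. ∎

The bound is attained by $R_{0,2}$ and $R_{1,1}$ with $T$ the identity.

## 4 Polynomials computed by networks

**Theorem 3** *Let $L$ be admissible and $k\ge1$. For every polynomial $P$ of degree at most $k$, the function $P(Lx)$ is a generalised network with at most $C_Lk^{d(L)}$ neurons.*

**Proof:** The image $Z$ of $\Pi L^T$ has a Zariski closure of dimension $d(L)$. By the growth of the Hilbert function, the polynomials of degree at most $k$ restrict to a space of dimension $m\le C_Lk^{d(L)}$ on $Z$. Choose $v^1,\dots,v^m\in Z$ whose evaluations form a basis of the dual space.

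Let $\omega=L^T\xi$ have $\omega_1$ invertible, and put $v=\Pi(\omega)$. For $l\le k$,
$$\langle\xi,Lx\rangle^l=\Big\langle\omega_1,\sum_iv_i^\dagger x_i\Big\rangle^l.$$
With $\omega_1$ and $x$ held fixed, the right side is a polynomial of degree at most $k$ in $v$. It is therefore a combination of its values at $v^1,\dots,v^m$, with coefficients independent of $x$. This is a generalised network whose weights do not depend on $\xi$ or $l$. As $\xi$ runs over an open set, the powers $\langle\xi,y\rangle^l$ span all polynomials of degree at most $k$. ∎

The next result uses the familiar device of differencing with respect to a weight [LLPS93].

**Theorem 4** *Let $Y=\sum w_i\circ x_i+\theta$, and let $P$ be a polynomial of degree less than $\ell$ in one real variable, with coefficients in $V$. Then $P(|Y|)\circ Y$ is a uniform limit on $\mathbb B$ of $\mathcal A$-networks with $\ell$ neurons.*

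**Proof:** For small $s>0$,
$$f(sY)/s=\sum_{j\ge0}(-s)^j|Y|^jY.$$
Take divided differences of orders $0,\dots,\ell-1$ at the points $s,2s,\dots,\ell s$. As $s\to0$ they converge uniformly to $(-1)^j|Y|^jY$, and they all use the same $\ell$ neurons. The coefficients of $P$ go into the output weights. ∎

Jackson's theorem is needed in the following form [GSSV24, Proposition 2.5]. On a ball, a function $g\in W^{s,q}$ is within $Ck^{-s}\|g\|_{W^{s,q}}$ in $L^q$ of a polynomial of degree at most $k$.

## 5 Fourier theory for lower bounds

Write $\hat u(\omega)=\int u(x)e^{-\mathrm i\langle\omega,x\rangle}dx$. A function has *type* $\sigma$ if it is the Fourier transform of a distribution supported in $[-\sigma,\sigma]^M$. Multiplication by a polynomial preserves type. Bernstein's inequality says that if such a function is bounded by 1 on $\mathbb R^M$, then its first partial derivatives are bounded by $\sigma$.

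To control the dependence on $D$, call a quantity *moderate* if it is at most $D^c$ with $c$ an absolute constant.

**Definition 3** The map $L$ is *$d$-balanced* if $N\le D$, $LL^T=N\cdot\mathrm{Id}$, $L_1^T1=1$, and the derivative of $\Pi L^T$ at $1$ has $d$ singular values that are at least 1.

### 5.1 A filter that removes a network

**Theorem 5** *Let $L$ be admissible, and let the derivative of $\Pi L^T$ at $\xi^*$ have rank at least $d\ge1$. There are $\varepsilon_0\in(0,1]$ and $C_0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$ and every generalised network with $m\ge1$ neurons, there is $F:\mathbb R^M\to[0,1]$ such that*

1. *$F$ has type $C_0m^{1/d}/\varepsilon$;*
2. *$F$ vanishes on the frequency space of every neuron;*
3. *the mean of $F(L^T\xi)$ over $U=\xi^*+[-\varepsilon,\varepsilon]^D$ is at least $3/4$.*

*If $L$ is $d$-balanced and $\xi^*=1$, then $C_0$ and $1/\varepsilon_0$ are moderate.*

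Two ingredients are classical: a sum of squares vanishing at given nodes, as in lower bounds for quadrature, and the majority polynomial.

**Proof:** *Coordinates.* Let $H$ be the derivative at $\xi^*$, and $\sigma_d$ its $d$th singular value. Choose a linear map $\Lambda_0$ into $\mathbb R^d$, of norm $1/\sigma_d$, such that $\Lambda_0H$ has orthonormal rows. Let $H_0$ be a $d\times d$ submatrix of $\Lambda_0H$ of largest absolute determinant. Denote by $\xi'$ the corresponding coordinates of $\xi$.

By Cramer's rule the entries of $H_0^{-1}\Lambda_0H$ are at most 1 in modulus, so $\|H_0^{-1}\|\le D$. With $\omega^*=L^T\xi^*$, put
$$t(\omega)=H_0^{-1}\Lambda_0\big(\Pi(\omega)-\Pi(\omega^*)\big),\qquad\vartheta_j=2\arctan t_j.$$
Then $h(\xi)=t(L^T\xi)$ satisfies $h=0$ and $\partial h/\partial\xi'=\mathrm{Id}$ at $\xi^*$.

*Clearing denominators.* Let $\delta(\omega)$ be the determinant of left multiplication by $\omega_1$, scaled so that $\delta(\omega^*)=1$. Each $\delta t_j$ is a polynomial, and so is
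$$\rho=\delta^2\prod_{j=1}^d\big(\delta^2+(\delta t_j)^2\big).$$
Since $\rho(\omega^*)=1$, there is an integer $b\ge1$ with $0\le\rho(\omega^*+\zeta)\le(1+\|\zeta\|_1)^b$ for all $\zeta$. Put $\gamma=10bM$, $\tau=2b\gamma$ and
$$W(\omega^*+\zeta)=0.9\prod_{l=1}^M\Big(\frac{\sin\gamma\zeta_l}{\gamma\zeta_l}\Big)^{2b},\qquad\Delta=\rho W.$$
Both $W$ and $\Delta$ have type $\tau$. The inequality $(1+|u|)(\sin\gamma u/\gamma u)^2\le1+1/\gamma$ gives $0\le\Delta\le0.9e^{0.1}<1$. By Bernstein's inequality, $\Delta(\omega^*+\zeta)\ge0.8$ when $\|\zeta\|_1\le1/(10\tau)$.

Choose $\varepsilon_0$ so that, throughout $U$,
$$|h|\le1,\qquad\|\partial h/\partial\xi'-\mathrm{Id}\|\le\tfrac12,\qquad\|L^T(\xi-\xi^*)\|_1\le\tfrac1{10\tau}. \tag{6}$$

*Inserting the zeros.* On each frequency space $\vartheta$ takes at most one value, so the network marks at most $m$ points of the $d$-torus. Put $k=\lceil32\pi m^{1/d}/\varepsilon\rceil$, and consider the trigonometric polynomials with frequencies in $\{0,\dots,k-1\}^d$. Let $(P_l)$ be an orthonormal basis, for normalised measure, of those that vanish at the marked points. Put
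$$K=k^{-d}\sum_l|P_l|^2.$$
For an orthonormal basis of the whole space this expression is identically 1. Hence $0\le K\le1$, and the mean of $1-K$ is at most $m/k^d$.

Let
$$\beta(u)=\sum_{j=k}^{2k-1}\binom{2k-1}{j}u^j(1-u)^{2k-1-j}.$$
This polynomial is divisible by $u^k$ and maps $[0,1]$ into itself. It is concave on $[1/2,1]$ and fixes both endpoints, so $\beta(u)\ge u$ there. Define
$$F=K(\vartheta)\,\beta(\Delta)\quad\text{where }\delta\ne0,\qquad F=0\quad\text{where }\delta=0.$$
Then $0\le F\le1$, and property 2 holds.

Because $e^{\pm\mathrm i\vartheta_j}=(\delta\pm\mathrm i\delta t_j)^2/(\delta^2+(\delta t_j)^2)$, the product $K(\vartheta)\rho^k$ is a polynomial divisible by $\delta$. So $F$ is, everywhere, a sum of polynomials times powers $W^j$ with $j<2k$. It has type $2k\tau$, which gives property 1 with $C_0=204\tau$.

Now fix the coordinates of $\xi\in U$ other than $\xi'$. By (6), the map $\xi'\mapsto\vartheta(L^T\xi)$ is injective into the torus, with Jacobian at least $2^{-d}$. The mean of $1-K(\vartheta(L^T\xi))$ over $U$ is therefore at most
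$$m\Big(\frac{2\pi}{\varepsilon k}\Big)^d\le\frac1{16}.$$
Since $0.8\cdot\frac{15}{16}=\frac34$, property 3 follows.

*The balanced case.* Here $\omega_1^*=1$, $|\omega^*|=\sqrt N$ and $\|H_0^{-1}\Lambda_0\|\le D$. Let $u=\|\omega-\omega^*\|_1$. Every column of the matrix of left multiplication by $\omega_1$ has $\ell^1$ norm at most $1+u$. Hence $\delta$ and the coefficients of $\delta\omega_1^{-1}$, which are minors of this matrix up to sign, are at most $(1+u)^D$ in modulus. From
$$\Pi_i(\omega)-\Pi_i(\omega^*)=(\omega_i-\omega_i^*\omega_1)\omega_1^{-1}$$
it follows that $|\delta t_j|\le b_0u(1+u)^D$ for a moderate integer $b_0$. Thus $b=(2D+2b_0)(d+1)$ will serve, and $\tau$ is moderate.

Finally, $\|\omega_1^{-1}\|_1\le2$ when $u\le1/2$, so the first and second derivatives of $t$ are moderate there. Hence (6) holds with $1/\varepsilon_0$ moderate. ∎

### 5.2 Test functions

Complete $Lx$ to a coordinate system on $V^N$ by adding orthonormal coordinates of the projection of $x$ on $\ker L$. Let $\Omega_a$ be the cube $[-a,a]^M$ in these coordinates, and fix $a$ with $\Omega_{2a}\subseteq\mathbb B$. For balanced $L$ take $a=1/(2\sqrt M)$. Put
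$$a'=a\Big(1+\frac1{200M}\Big),\qquad Q=[-a,a]^D,\qquad c_a=\frac{\operatorname{vol}\Omega_a}{\operatorname{vol}Q}.$$
Note that $(a'/a)^M<1.01$.

Let $\Phi$ be a complex valued generalised network with $m$ neurons, and let $F$ be its filter. Given $\psi\in L^2(V)$ supported in $Q$, put $\varphi(x)=\psi(Lx)1_{\Omega_a}(x)$, and define $\mu$ and $\nu$ by
$$\hat\mu(\omega)=F(\omega/R)\hat\varphi(\omega),\qquad\hat\nu(\xi)=F(L^T\xi/R)\hat\psi(\xi).$$
By property 1, $\mu$ is supported in $\Omega_{a'}$ provided that
$$R\ge C_1m^{1/d}/\varepsilon. \tag{7}$$
Here $C_1\ge1$ does not depend on $\Phi$, $m$ or $\varepsilon$, and it is moderate in the balanced case.

By property 2, the image of $\mu$ under the net input map of any neuron has zero Fourier transform. Therefore $\int\Phi\bar\mu=0$, however large the $g_j$ may be. The image of $\mu$ under $L$ is $c_a\nu$, and $\|\mu\|_2\le\|\varphi\|_2=c_a^{1/2}\|\psi\|_2$. For continuous $g$, the Cauchy–Schwarz inequality now gives
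$$\|g(Lx)-\Phi\|_{L^2(\Omega_{a'})}\ge c_a^{1/2}\,\frac{\left|\int g\bar\nu\right|}{\|\psi\|_2}. \tag{8}$$

**Theorem 6** *In this setting put*
$$S(y)=R\langle\xi^*,y\rangle+\frac{R\varepsilon}{2a}|y|^2.$$
*After an increase of $C_1$, which leaves it moderate in the balanced case, (7) implies that the root mean square of $e^{\mathrm iS(Lx)}-\Phi$ on $\Omega_{a'}$ is at least $0.54$.*

**Proof:** Take $g=e^{\mathrm iS}$, $\psi=g1_Q$ and $\lambda=R\varepsilon/a$. Let $\mathcal U$ be the unitary operator with Fourier multiplier $e^{-\mathrm i|\zeta|^2/2\lambda}$. It is convolution with $(\lambda/2\pi\mathrm i)^{D/2}e^{\mathrm i\lambda|y|^2/2}$. Substituting $\xi=R\xi^*+\lambda z$ in Plancherel's formula and completing the square gives
$$\int\psi\bar\nu=\int F\big(L^T(\xi^*+\varepsilon z/a)\big)\,|\mathcal U1_Q(z)|^2\,dz.$$
In one dimension,
$$\|\mathcal U1_{[-a,a]}-1_{[-a,a]}\|_2^2\le\frac2\pi\int\min(4\zeta^{-2},\lambda^{-1})\,d\zeta=\frac{16}{\pi\sqrt\lambda}.$$
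Telescoping over the coordinates yields
$$\|\mathcal U1_Q-1_Q\|_2\le D\Big(\frac8{\pi a\sqrt\lambda}\Big)^{1/2}\|1_Q\|_2.$$
Since $a^2\lambda\ge aC_1$, the constant $C_1$ can be chosen to make this at most $\|1_Q\|_2/20$. Then $|\mathcal U1_Q|^2$ is within $0.1\operatorname{vol}Q$ of $1_Q$ in $L^1$. Property 3 gives $\int\psi\bar\nu\ge0.65\operatorname{vol}Q$.

The function $\nu$ is supported in $[-a',a']^D$, and the part of this cube outside $Q$ has volume at most $0.01\operatorname{vol}Q$. As $\|\nu\|_2\le\|\psi\|_2$, it follows that $|\int(g-\psi)\bar\nu|\le0.1\operatorname{vol}Q$. By (8) the root mean square error is at least $0.55/\sqrt{1.01}>0.54$. ∎

## 6 The approximation result

**Theorem 7** *Let $L$ be admissible, with $d=d(L)\ge1$. Then*
$$E_m\big(f(Lx)\big)_2\asymp m^{-(D+4)/2d}. \tag{9}$$
*Let $s\ge1$ be an integer, and let $g$ range over the functions whose derivatives of order at most $s$ are bounded by 1 on a fixed ball containing $L\mathbb B$. Then*
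$$\sup_gE_m\big(g(Lx)\big)_\infty\asymp m^{-s/d}. \tag{10}$$
*The implied constants depend on $L$, $s$ and the ball, but not on $m$.*

**Proof:** *Upper bounds.* For (10), combine Jackson's theorem with Theorem 3.

For (9), write $f(y)=y-u(y)$, where $u=y|y|/(1+|y|)$. On bounded sets $|\partial^\alpha u|\le C_\alpha|y|^{2-|\alpha|}$. Multiply $u$ by $1-\chi_0(ky)$, where $\chi_0$ is smooth, compactly supported and equal to 1 near the origin. This changes $u$ by $O(k^{-2-D/2})$ in $L^2$. For a fixed integer $l>2+D/2$, the product has $W^{l,2}$ norm $O(k^{l-2-D/2})$. By Jackson's theorem, $f$ is within $O(k^{-2-D/2})$ in $L^2$ of a polynomial of degree $k$. The image under $L$ of Lebesgue measure on $\mathbb B$ has bounded density, so Theorem 3 gives the upper bound.

*Lower bounds.* Take $\xi^*$ of greatest rank, $\varepsilon=\varepsilon_0$, and equality in (7). For (10), apply Theorem 6 to $g=cR^{-s}(\cos S+e_1\sin S)$, reading the coefficients of $1$ and $e_1$ as a complex number.

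For (9), use the representation
$$\frac1{1+|y|}=\int_0^\infty e^{-\sigma^2|y|^2/2}\varpi(\sigma)\,d\sigma,\qquad\varpi(\sigma)=\sqrt{\tfrac2\pi}\int_0^\infty ve^{-v^2/2-\sigma v}\,dv. \tag{11}$$
It follows by taking $\sigma v$ as a new variable and using $\int_0^\infty e^{-v^2/2-c^2/2v^2}dv=\sqrt{\pi/2}\,e^{-c}$ for $c\ge0$. The weight $\varpi$ is positive and decreasing, and $\varpi(\sigma)\ge c\sigma^{-2}$ for $\sigma\ge1$.

Choose a smooth, real, even $\chi$, supported in $Q/2$, with $\hat\chi\ge1/2$ on $U$. In (8) take $g=[f]_0$ and $\psi(y)=-(\partial_0(\chi*\chi))(Ry)$, where $\partial_0$ is the derivative in the real part. Then $\|\psi\|_2=CR^{-D/2}$. Taking the Fourier transform of each term of (11) gives
$$\int g\bar\nu=\frac{R}{(2\pi)^{D/2}}\int_0^\infty\frac{\varpi(\sigma)}{\sigma^{D+2}}\int e^{-R^2|\xi|^2/2\sigma^2}\,[\xi]_0^2\,\hat\chi(\xi)^2F(L^T\xi)\,d\xi\,d\sigma.$$
The integrand is non-negative. Keep only $R\le\sigma\le2R$, and those $\xi\in U$ with $|[\xi]_0|\ge\varepsilon/4$. At most a quarter of $U$ is discarded, so the integral of $F(L^T\xi)$ over the rest is at least $\frac12\operatorname{vol}U$. Thus $\int g\bar\nu\ge cR^{-D-2}$, and (8) gives an error of at least $cR^{-2-D/2}$. ∎

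For example, by Theorem 1 a generic quaternion neuron with three inputs is imitated at the exact rate $m^{-2}$ over $R_{1,1}$, and at the exact rate $m^{-4/3}$ over $R_{2,0}$.

The lower bounds apply in particular when the imitating network also uses $f$. In that case there is the weaker upper bound $O(m^{-(D+4)/2D})$ for (9). To see this, apply Theorem 4 in $\mathcal B$ with $Y=1+s\sum v_i^\dagger x_i$. As $s\to0$,
$$P\big((|Y|-1)/s\big)\,Y\longrightarrow P(\langle v,x\rangle).$$
A polynomial of degree $k$ in $Lx$ is a sum of $O(k^{D-1})$ such ridge polynomials, so $O(k^D)$ neurons approximate it arbitrarily well.

## 7 The separation result

Call an $\mathcal A$-network, or a recoding of one, *$m$-hard* if it is bounded by 1 on $\mathbb B$ and its uniform distance from every generalised network with $m$ neurons is at least $1/2$.

**Theorem 8** *There is an absolute constant $c$ such that the following hold for all integers $n,k\ge1$.*

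*(a) If $1\le j\le r$, there is an $\mathcal A$-network with $j+1$ inputs and at most $kD^c$ neurons which is $k^d$-hard, where $d=2^n-2^{n-j}$.*

*(b) There is an $\mathcal A$-network $\Psi$ with $D$ inputs and at most $kD^c$ neurons such that $\Psi(Tx_1,\dots,Tx_D)$ is $k^{D/2}$-hard for every orthogonal $T$ and every $\mathcal B$ not isomorphic to $\mathcal A$.*

The choice $j=1$, $k=4$ gives the bound $2^D$ in the abstract.

**Proof:** *(a)* Take the weights used for (5), with $\#G=j$. By (5) the map $L$ is $d$-balanced. Choose $\varepsilon\le\varepsilon_0$, with $1/\varepsilon$ moderate, so that $\eta=\varepsilon\sqrt N/a\le1/200$. Put $R=C_1k/\varepsilon$ and $Y=1+(\varepsilon/a)Lx$. On $\mathbb B$,
$$|Y-1|\le\eta,\qquad S(Lx)=\frac{Ra}{2\varepsilon}\big(|Y|^2-1\big).$$
Let $h=\cos S(Lx)+e_1\sin S(Lx)$. As a function of $|Y|\in[1-\eta,1+\eta]$, it has Lipschitz constant at most $2Ra/\varepsilon$. Jackson's theorem on this interval gives a polynomial $P$ of degree $O(R\sqrt N)$, with coefficients in the span of $1$ and $e_1$, such that $|P(|Y|)-0.98h|\le0.005$. Moreover
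$$|P(|Y|)\circ Y-P(|Y|)|\le\sqrt2\,\eta<0.01.$$
By Theorem 4 there is a network $\Psi$ with $O(R\sqrt N)\le kD^c$ neurons and $|\Psi-0.98h|\le0.02$ on $\mathbb B$. Thus $|\Psi|\le1$ and $|\Psi-h|\le0.04$. Theorem 6 with $m=k^d$ proves (a).

*(b)* Build $\Psi$ in the same way from the net input $\sum_Ie_I^\dagger\circ x_I$, using values of $\varepsilon$ and $C_1$ that serve for all balanced maps. Then $\Psi$ depends on neither $T$ nor $\mathcal B$.

After recoding by $T$, substitute $x_I=\sum_JT_{IJ}x'_J$. This real orthogonal mixing of the inputs preserves both $\mathbb B$ and the class of generalised networks. The net input becomes
$$Lx'=\sum_J(Te_J)^\dagger\circ(Tx'_J).$$
Here $LL^T=D\cdot\mathrm{Id}$ and $L^T1=(e_J)_J$, where $J=\emptyset$ is the first input. It remains to check the singular values in Definition 3 with $d=D/2$.

For $u\in V$ define operators $X_uz=T^T((Tz)\circ u)$ and $Z_uz=zu$. They form algebras $\mathcal X\cong\mathcal A$ and $\mathcal Z\cong\mathcal B$, both closed under transposition. The maps $u\mapsto X_u/\sqrt D$ and $u\mapsto Z_u/\sqrt D$ are isometries for the Hilbert–Schmidt norm.

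By (3), the derivative in the direction $u$ has length $\|X_u-Z_{X_u1}\|_{HS}$. Its square is at least $D\,q(u)$, where $q(u)=\operatorname{dist}(X_u,\mathcal Z)^2/D$. The quadratic form $q$ has eigenvalues in $[0,1]$, and
$$\operatorname{tr}q=D-\sum_{I,J}\gamma_{IJ}^2,\qquad\gamma_{IJ}=\operatorname{tr}(X_{e_I}Z_{e_J}^T)/D.$$
It is enough to show that $\sum\gamma_{IJ}^2\le D/2$. Then $\operatorname{tr}q\ge D/2$, so at least $D/2$ eigenvalues of $q$ are at least $1/D$, as required.

The algebra $\mathcal C=\mathcal X\otimes\mathcal Z$ acts on $V\otimes V$ by its regular representation. Let $\iota=D^{-1/2}\sum e_I\otimes e_I$, and let $\Gamma$ be the orthogonal projection of $\iota\iota^T$ on $\mathcal C$. The operators $X_{e_I}\otimes Z_{e_J}/D$ are an orthonormal basis of $\mathcal C$, so
$$\operatorname{tr}\Gamma^2=D^{-2}\sum\gamma_{IJ}^2.$$
The operator $\Gamma$ is symmetric, and $\operatorname{tr}(\Gamma C)=\langle C\iota,\iota\rangle$ for $C\in\mathcal C$. Applying this to its spectral projections shows that $\Gamma$ is positive semidefinite with trace 1. So it suffices to bound its largest eigenvalue $\lambda$ by $1/2D$. Let $P\in\mathcal C$ be the corresponding spectral projection.

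For even $n$, the list in Section 2 gives $\mathcal C\cong M_{D/2}(\mathbb H)$. Every nonzero idempotent then has rank at least $2D$ in the regular representation. Hence $2D\lambda\le\operatorname{tr}(\Gamma P)\le1$.

For odd $n$, the simple factors of $\mathcal C$ are $M_{D/2}(\mathbb C)$ or $M_{D/4}(\mathbb H)$, so nonzero idempotents have rank at least $D$. One of $\mathcal X,\mathcal Z$ has two complementary central projections of rank $D/2$. They give complementary central projections $P_1,P_2$ of $\mathcal C$ with $\operatorname{tr}(\Gamma P_i)=1/2$. Choose $i$ with $PP_i\ne0$. Then $D\lambda\le\operatorname{tr}(\Gamma PP_i)\le1/2$. ∎

For fixed $n$ and $j=r$, the exponent in (a) cannot be increased. The function $h$ is within $0.05$ of a polynomial of degree $O(k)$ in $Lx$. By Theorems 1 and 3, $O(k^d)$ neurons therefore approximate $\Psi$ within $0.1$.

## 8 Relation to real valued networks

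Every real linear form on $V^N$ can be written $[\sum v_i^\dagger x_i]_0$. A real hidden neuron, with its $D$ output weights, is therefore one neuron of a generalised network. By Theorem 8(a), every signature has a network with $D^{O(1)}$ parameters that cannot be approximated with error below $1/2$ by a real network with $2^D$ hidden neurons. Whether Clifford networks can give more efficient representations is left open in [CN]. With one hidden layer and unrestricted weights, they can.

The output weights supplied by Theorem 4 are large, and this cannot be avoided for these targets. If $u$ is a standard Gaussian vector in $V$, then (11) gives
$$f(y)=\mathbb E\big[u\,\phi(\langle u,y\rangle)\big],\qquad\phi(t)=\int_0^\infty\varpi(\sigma)\frac{\sin\sigma t}{\sigma}\,d\sigma.$$
Since $\varpi$ decreases from $\sqrt{2/\pi}$, the second mean value theorem gives $|\phi|\le2$. Sampling as in [Bar93] approximates any $\mathcal A$-network by $m$ real neurons with root mean square error at most $2\sqrt{D/m}\sum_j\|\alpha_j\|_1$, under any probability measure. The proof of Theorem 8(a) gives a root mean square error of at least $1/2$ on $\Omega_{a'}$. It follows that $\sum_j\|\alpha_j\|_1\ge\frac14\sqrt{k^d/D}$.

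## 9 Conclusion and further work

With one hidden layer, the cost of using the wrong signature is governed by the number of columns in which two sign tables differ. That number gives the exact approximation rate for a generic neuron with enough inputs, and it is at least half the dimension as soon as one generator changes sign.

Three questions remain. When the imitating network must also use $f$, the exponent of the rate for a single neuron is only located between $(D+4)/2D$ and $(D+4)/2d$. Theorem 2 allows every linear recoding, whereas the bounds uniform in $D$ in Theorem 8(b) are proved only for orthogonal ones. Finally, nothing is proved here about deeper networks, or about the networks that back-propagation actually finds.
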